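\documentclass{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title[Exact Representation by Smooth Networks]{Exact Representation of High-Dimensional Functions by Smooth Neural Networks off a Set of Small Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a smooth version of Kolmogorov's superposition theorem. For every finite $r$, a network of fixed size with univariate $C^r$ activations represents every sufficiently smooth function on $[0,1]^d$ exactly, outside a fixed set of arbitrarily small measure. We then ask how much smoothness is needed, and find that Vitushkin's entropy exponent is not in general the answer. In the setting of Hilbert's thirteenth problem, functions of three variables built from functions of two, the critical smoothness over all architectures is $3/2$ for $C^1$ units and $4$ for $C^2$ units, where entropy predicts $3$.
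\end{abstract}

\maketitle

\section{Introduction}

Every continuous function on $[0,1]^d$ is computed exactly by a finite network with continuous univariate activations \cite{arnold,kolmogorov}. Vitushkin \cite{vit54} showed that this fails when continuity is replaced by differentiability, and Girosi and Poggio \cite{girosi} concluded that exact representations are too rough to be of use in learning. Networks built from \emph{smooth} functions of few variables have since been studied as a restricted model that avoids the curse of dimensionality, under the names of compositional functions \cite{poggio} and Kolmogorov--Arnold networks \cite{kan}. Goverse, Hamdan and Tanner \cite{ght}, who obtained optimal approximation orders for Sobolev functions on the cube and on unions of subspaces, propose this nested model as a next case to study.

Here we ask how restrictive the nested model is. We show that, once a set of arbitrarily small measure is discarded, it contains every sufficiently smooth function, for any prescribed finite smoothness of the units. The representation is exact, and the size of the network does not depend on how small the discarded set is.

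Throughout, $d>k\ge1$ are integers, $r\ge1$ and $n>0$ are real, and $|E|$ is Lebesgue measure. The space $C^s(\R^d)$ consists of the functions with bounded continuous derivatives up to order $\lfloor s\rfloor$, the highest being H\"older of exponent $s-\lfloor s\rfloor$ if $s$ is not an integer. Their restrictions form $C^s([0,1]^d)$. A function is \emph{of class $C^s$} if it agrees with a member of $C^s$ on each bounded set. A \emph{$(k,r)$-network} with $m$ units computes
\begin{equation}\label{eq:network}
u_v=g_v(q_v),\qquad v=1,\dots,m,
\end{equation}
where $q_v\in\R^k$ is an affine function of $x,u_1,\dots,u_{v-1}$ and $g_v:\R^k\to\R$ is of class $C^r$. Its output is $u_m$. These outputs are exactly the finite superpositions of addition and $C^r$ functions of $k$ variables. The two classical results are as follows.

\begin{theorem}[Continuous superposition, \cite{kolmogorov}]\label{thm:kolmogorov}
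There are continuous univariate functions $\psi_{il}$ such that every continuous $f$ on $[0,1]^d$ can be written as $f(x)=\sum_{i=1}^{2d+1}g_i\big(\sum_{l=1}^d\psi_{il}(x_l)\big)$ with continuous $g_i$.
\end{theorem}

\begin{theorem}[Entropy obstruction, \cite{vit54,kt}]\label{thm:vitushkin}
If $n<rd/k$, then some $f\in C^n([0,1]^d)$ is not the output of any $(k,r)$-network.
\end{theorem}

Further obstructions apply however large $n$ is. Superpositions of $C^\infty$ functions satisfy algebraic differential equations \cite{ostrowski,filom}. On a planar domain, the sums $\sum_ip_i\,g_i(q_i)$ with fixed continuous $p_i$ and fixed $C^1$ functions $q_i$ miss some polynomial \cite{vh}. See \cite{vit04} for a survey. Positive results have given up either smoothness or exactness. The inner functions in Theorem \ref{thm:kolmogorov} can be made Lipschitz \cite{fridman}, the outer function can be made H\"older if the inner ones are discontinuous \cite{sh}, and both can be made $C^2$ if the representation is only approximate \cite{song}. Our main result keeps both properties.

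\begin{theorem}[Smooth superposition off a small set]\label{thm:main}
Let $\delta\in(0,1)$ and
\begin{equation}\label{eq:nstar}
n>n_*:=r\max\{r,\,d/k\}+r-1 .
\end{equation}
There are a compact set $K\subset[0,1]^d$ with $|K|\ge1-\delta$, an integer $m=m(d,k,n,r)$, vectors $a_i\in\Z^d$ and univariate functions $\psi_{hl}$, $\theta_i$ of class $C^r$ with the following property. For every $f\in C^n([0,1]^d)$ there are $g_1,\dots,g_m\in C^r(\R^k)$ such that
\begin{equation}\label{eq:main}
f(x)=\sum_{i=1}^m\theta_i\big(a_i\cdot x+g_i(\eta(x))\big)\quad\text{for all }x\in K,
\qquad \eta(x)=\Big(\sum_{l=1}^d\psi_{hl}(x_l)\Big)_{h=1}^k .
\end{equation}
\end{theorem}

For $k=1$ this is a network with three hidden layers of univariate $C^r$ activations, of which only the middle layer depends on $f$. The theorem covers the Sobolev spaces $W^{n,\infty}$ with $n>n_*$, and it covers analytic functions for every finite $r$. In form it resembles Alberti's Lusin-type theorem for gradients \cite{alberti}.

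The exponent $n_*$ grows quadratically in $r$, and is independent of the dimension once $r\ge d/k$. It cannot be lowered, even if the two fixed layers of \eqref{eq:main} are replaced by arbitrary $C^r$ maps of many variables.

\begin{theorem}[Smooth superposition off a small set: optimal exponent]\label{thm:optimal}
Let $r$ be an integer and $n<n_*$. Let $m$ be arbitrary, let $\eta:\R^d\to\R^k$ and $H:\R^d\times\R^m\to\R$ be of class $C^r$, and let $E\subset[0,1]^d$ have positive measure. Then there is $f\in C^n([0,1]^d)$ for which no $g:\R^k\to\R^m$ of class $C^r$ satisfies $f(x)=H(x,g(\eta(x)))$ on $E$.
\end{theorem}

We extend these results in two directions. First, we allow the architecture and all of its units to depend on $f$.

\begin{theorem}[Smooth superposition off a small set: arbitrary architectures]\label{thm:general}
\leavevmode
\begin{enumerate}
\item[(i)] Let $k\ge2$, $\delta\in(0,1)$ and $n>r\max\{r,\frac{d-1}{k-1}\}$. Then every $f\in C^n([0,1]^d)$ agrees with a $(k,r)$-network of size at most $C(d,k,n)$ on a fixed compact set of measure at least $1-\delta$.
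\item[(ii)] Let $n<r\max\{\min(r,2),\,d/k\}$. Then there is $f\in C^n([0,1]^d)$ that agrees with each $(k,r)$-network, of any size and depth, only on a set of measure zero.
\end{enumerate}
\end{theorem}

Let $n_c(d,k,r)$ be the infimum of those $n$ for which every $f\in C^n([0,1]^d)$ agrees with $(k,r)$-networks off sets of arbitrarily small measure. Theorems \ref{thm:main} and \ref{thm:general} give
\begin{equation}\label{eq:critical}
n_c(d,k,1)=\frac dk,\qquad\qquad n_c(d,k,r)=r^2\quad\text{if }k\ge2\text{ and }\ \frac{d-1}{k-1}\le r\le2 .
\end{equation}
Thus Vitushkin's exponent is exact for $C^1$ units. For $C^2$ functions of $d-1$ variables, however, the critical smoothness is $4$ in every dimension $d\ge3$, whereas Vitushkin's exponent is $2d/(d-1)$.

Second, we treat the sparse inputs considered in \cite{ght}. For $e\subset\{1,\dots,d\}$ with $d_{\rm eff}$ elements, let $F_e$ be the face of $[0,1]^d$ on which $x_l=0$ for all $l\notin e$.

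\begin{theorem}[Smooth superposition off a small set: low-dimensional subspaces]\label{thm:subspaces}
Let $2\le d_{\rm eff}<d$, $\delta\in(0,1)$ and $n>r\max\{r,d_{\rm eff}\}+r-1$. For every $f\in C^n([0,1]^d)$ there is a $(1,r)$-network with at most $d+C(d_{\rm eff},n,r)$ units that agrees with $f$ on all but a fraction $\delta$ of each of the $\binom d{d_{\rm eff}}$ faces $F_e$.
\end{theorem}

\section{Representation power of smooth networks}

The network \eqref{eq:main} consists of an encoder $\eta$, a table $g$ and a decoder. The encoder interleaves the binary digits of $x$, as in \cite{sh}. It is smoothed across thin gaps with rapidly decreasing weights, in the manner of Whitney's example \cite{whitney}. Let $b_p(t)$ be the $p$-th binary digit of $t\in[0,1)$, and put
\[
K=K_1^d,\qquad K_1=\Big\{t\in[0,1]:\ \operatorname{dist}(2^pt,\Z)\ge\frac{\delta}{4dp^2}\ \text{ for all }p\ge1\Big\}.
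\]
Then $K\subset(0,1)^d$ is compact and $|K|\ge1-d\sum_p\delta/(2dp^2)\ge1-\delta$.

Let $\mathcal D\subset\{1,\dots,d\}\times\{1,2,\dots\}$ be a nonempty set of digit positions $(l,p)$ that is periodic in $p$. Its \emph{density} $D$ is the average number of its elements per value of $p$. The \emph{cells of level $p$} are the nonempty subsets of $K$ obtained by prescribing $b_{p'}(x_l)$ for all $(l,p')\in\mathcal D$ with $p'\le p$.

\begin{lemma}[Encoder]\label{lem:encoder}
Let $\sigma>\max\{r,D/k\}$. There are $\psi_{hl}\in C^r(\R)$ such that the map $\eta$ in \eqref{eq:main} has the following property. For each $p$ there are smooth functions $\zeta_B$ on $\R^k$, indexed by the cells $B$ of level $p$ and with disjoint supports, such that
\[
\zeta_B\circ\eta=\mathbf 1_B\ \text{ on }K,\qquad \|D^j\zeta_B\|_\infty\le C_j\,2^{\sigma pj}\quad(j\ge0),
\]
where $C_j$ does not depend on $p$ or $B$.
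\end{lemma}
\textit{The proof is given in the appendix.}

The encoder has zero gradient on $K$. The table can therefore supply only parameters that are extremely flat, and all the derivatives of $f$ must come from the decoder. The Taylor coefficients of $f$ will not do as parameters, since they vary at a linear rate. The main step is to construct a fixed decoder whose parameters can be chosen flat.

\begin{lemma}[Decoder]\label{lem:decoder}
Let $n>r$ and $0<s<n+1-r$. There are $m$, vectors $a_i\in\Z^d$ and univariate $\theta_i$ of class $C^r$, all depending only on $d,n,r,s$, with the following property. For every $f\in C^n([0,1]^d)$ there is $u:[0,1)^d\to\R^m$ such that
\[
f(x)=\sum_{i=1}^m\theta_i\big(a_i\cdot x+u_i(x)\big)\quad\text{on }[0,1)^d,
\]
and $|u(x)-u(x')|\le C_f2^{-sp}$ whenever $x$ and $x'$ lie in the same half-open dyadic cube of side $2^{-p}$.
\end{lemma}

We will use three standard facts.
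\begin{enumerate}
\item[(F1)] If $\lambda\ge1$ and $\|D^jh\|_\infty\le A\lambda^j$ for $0\le j\le\lceil r\rceil$, then $\|h\|_{C^r}\le CA\lambda^r$.
\item[(F2)] After removing a null set, every point of a measurable set $Y$ is a density point of $Y$. A $C^1$ function that vanishes on such a $Y$ has zero gradient on $Y$. By induction, a $C^j$ function that vanishes on $Y$ has all its derivatives of order at most $j$ equal to zero on $Y$.
\item[(F3)] Suppose $Z\subset\R^k$ is covered by $Ct^{-\kappa}$ balls of radius $t$ for every $t\le1$. Then a bounded subset of $C^r(\R^k)$ has an $\epsilon$-net, in the uniform norm on $Z$, of size at most $\exp(C'\epsilon^{-\kappa/r}\log(1/\epsilon))$ for small $\epsilon$. To see this, take $t=c\epsilon^{1/r}$ and record the Taylor coefficients at the centres of the balls to precision $c\epsilon$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}, Smooth superposition off a small set}

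\begin{proof}[Proof of Lemma \ref{lem:decoder}]
Decreasing $n$ slightly, we may assume that it is not an integer. Let $N=\lceil n\rceil$, and let $T_yh$ be the Taylor polynomial of $h$ at $y$ of degree $N-1$. Choose $\rho\in(r,n)$ close to $r$, then $\tau>1$ close to $1$, and then a large integer $M$, so that
\begin{equation}\label{eq:gamma}
\gamma:=n+1-\rho-N\tau^{-M}\ \ge\ \tau s,\qquad \tau^M\ge N+\gamma .
\end{equation}
Put $\ell_j=2^{-\lceil\tau^j\rceil}$ for $j\ge1$. Then $\ell_j\in\ell_{j+1}\Z$, and $\ell_{j+i}\asymp\ell_j^{\tau^i}$ for each fixed $i\in\Z$.

\emph{The decoder.} For each residue $i$ modulo $M$ define
\[
W_i(t)=\sum_{j\ge1,\ j\equiv i}\ell_j^{\rho}\,\sin\big(2\pi t/\ell_j+\pi/4\big).
\]
Since $\rho>r$, (F1) shows that $W_i\in C^r(\R)$. Let $a$ range over $\{-N,\dots,N\}^d$ and put $\phi_a(y)=\cos(2\pi\,a\cdot y+\pi/4)$. For a real array $c=(c_{i,a})$, whose first index is always read modulo $M$, let
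\begin{equation}\label{eq:S}
S_c(x)=\frac12\sum_{i,a}\big[W_i(a\cdot x+c_{i,a})-W_i(a\cdot x-c_{i,a})\big]
=\sum_{j\ge1}\sum_a\ell_j^\rho\sin\Big(\frac{2\pi c_{j,a}}{\ell_j}\Big)\,\phi_a\Big(\frac x{\ell_j}\Big).
\end{equation}
We call $c$ \emph{$j$-admissible} if
\[
c_{j',a}\in\ell_{j'}\Z\ \text{ for all }j'\ge j\text{ and all }a,\qquad\text{and}\qquad\|D^NS_c\|_\infty\le\ell_j^{\,n-N}.
\]
The first condition removes all terms of \eqref{eq:S} with index at least $j$. So $S_c$ is then a trigonometric polynomial, and the second condition makes sense.

The $\phi_a$ span the real trigonometric polynomials of degree at most $N$ in each variable. For any $z$, the functions $\prod_l\sin^{\alpha_l}(2\pi(y_l-z_l))$ with $|\alpha|<N$ lie in this span, with coefficients bounded independently of $z$. Their Taylor polynomials at $z$, written in the variable $y-z$, form a fixed triangular basis of the polynomials of degree less than $N$. Hence any derivatives of order less than $N$ prescribed at $z$ are matched by a combination of the $\phi_a$ whose coefficients are at most a constant times the largest prescribed value.

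\emph{The induction.} Below, $C$ may depend on $f$, but not on $j$, on the cubes, or on the starting index $j_0>M$, which will be taken large. To each dyadic cube $Q$ of side $\ell_j$, $j\ge j_0$, with lower corner $y_Q$, we assign a $j$-admissible array $c^Q$ and the polynomial
\begin{equation}\label{eq:P}
P^Q=T_{y_Q}(f-S_{c^Q}).
\end{equation}
For $j=j_0$ we take $c^Q=0$. We will arrange that, whenever $Q'\subset Q$ has side $\ell_{j+1}$,
\begin{equation}\label{eq:increment}
|c^{Q'}-c^Q|+\|P^{Q'}-P^Q\|\le C\ell_j^{\gamma},
\end{equation}
where $\|\cdot\|$ is the largest coefficient in the monomial basis.

Write $c=c^Q$, $y=y_Q$, $y'=y_{Q'}$, and
\[
h=f-S_c-P^Q=(f-T_yf)-(S_c-T_yS_c).
\]
Taylor's theorem and admissibility give $|D^\alpha h(y')|\le C\ell_j^{n-|\alpha|}$ for $|\alpha|<N$. By the preceding paragraph, rescaled by $\ell_j$, there is
\[
V=\sum_a\beta_a\,\phi_a(\cdot/\ell_j)\qquad\text{with}\qquad T_{y'}V=T_{y'}h,\qquad|\beta_a|\le C\ell_j^n .
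\]
As $n>\rho$, we have $|\beta_a|\le\ell_j^\rho$ when $j_0$ is large. Let $\Delta_a$ be the number $\frac{\ell_j}{2\pi}\arcsin(\beta_a\ell_j^{-\rho})$, rounded towards zero to a multiple of $\ell_{j+M}$. Then $|\Delta_a|\le C\ell_j^{n+1-\rho}$. Define $c'=c^{Q'}$ by adding $\Delta_a$ to $c_{j,a}$ for every $a$, leaving the other residue classes unchanged.

The rounding ensures that $c'_{j',a}\in\ell_{j'}\Z$ for all $j'\ge j+1$. So the coefficients in \eqref{eq:S} change only as follows. At index $j$ they change from $0$ to $\beta_a+O(\ell_{j+M})$. At the indices $j'=j-M,j-2M,\dots$ they change by at most $2\pi\ell_{j'}^{\rho-1}|\Delta_a|$. Since $\sum_{j'}\ell_{j'}^{\rho-1}<\infty$, the function $R=S_{c'}-S_c-V$ satisfies
\[
\|R\|_{C^N}\le C\big(\ell_{j+M}\,\ell_j^{-N}+\ell_j^{\,n+1-\rho}\,\ell_{j-M}^{-N}\big)\le C\ell_j^\gamma
\]
by \eqref{eq:gamma}. It follows that $\|D^NS_{c'}\|_\infty\le C\ell_j^{n-N}$. This is at most $\ell_{j+1}^{n-N}$ when $j_0$ is large, because $n<N$ and $\ell_{j+1}/\ell_j\to0$. Thus $c'$ is $(j+1)$-admissible. Finally,
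\[
P^{Q'}-P^Q=T_{y'}(h-V-R)=-T_{y'}R,
\]
which together with the bound on $\Delta_a$ proves \eqref{eq:increment}.

\emph{The limit.} Let $Q_j$ be the cube of side $\ell_j$ that contains $x$. By \eqref{eq:increment}, the pairs $(c^{Q_j},P^{Q_j})$ converge to a limit $(c^x,P^x)$ and lie within $C\ell_j^\gamma$ of it. By \eqref{eq:P}, $f=P^{Q_j}+S_{c^{Q_j}}$ at the point $y_{Q_j}$. Since $S_c(y)$ is jointly continuous in $c$ and $y$, letting $j\to\infty$ gives
\[
f(x)=P^x(x)+S_{c^x}(x).
\]
Suppose that $x,x'$ share a dyadic cube of side $2^{-p}$ with $\ell_{j+1}<2^{-p}\le\ell_j$ and $j\ge j_0$. Then their limits differ by at most $C\ell_j^\gamma\le C\ell_{j+1}^{\gamma/\tau}\le C2^{-sp}$. The limits are bounded, so the finitely many smaller values of $p$ only affect the constant.

By \eqref{eq:S}, the term $S_{c^x}(x)$ already has the required form. The powers $(a\cdot x)^i$ with $i<N$ span the polynomials of degree less than $N$, so $P^x(x)=\sum_{i,a}e_{i,a}(a\cdot x)^i$ with $e_{i,a}$ depending linearly on $P^x$. By a Vandermonde argument, $ez^i$ is a fixed linear combination of the functions $(z+te)^{i+1}$, $t=0,\dots,i+1$. Hence $P^x(x)$ has the required form as well, and $u(x)$ is a fixed linear image of $(c^x,P^x)$.
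\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Note that $n>n_*>r$. By \eqref{eq:nstar} we can choose $\sigma>\max\{r,d/k\}$ and $s$ with $\sigma r<s<n+1-r$. Apply Lemma \ref{lem:decoder} with this $s$. Apply Lemma \ref{lem:encoder} with all digit positions, so that $D=d$ and the cells are the nonempty intersections of $K$ with dyadic cubes. Pick a point $x_B$ in each cell $B$, let $\hat B$ be the parent of $B$, and put
\[
g=u(x_K)+\sum_{p\ge1}\ \sum_{B\text{ of level }p}\big(u(x_B)-u(x_{\hat B})\big)\,\zeta_B .
\]
The supports within one level are disjoint, so by (F1) the inner sum has $C^r$ norm at most $C2^{-sp}2^{\sigma rp}$. Hence $g\in C^r(\R^k,\R^m)$. For $x\in K$ the series telescopes to $g(\eta(x))=u(x)$, which gives \eqref{eq:main}.
\end{proof}

\begin{remark}
Lebesgue measure can be replaced by any Borel probability measure $\mu$ on the cube. For fixed $x$ and uniformly random $w\in[0,1]^d$, the point $(x+w)/2$ misses $K$ with probability at most $2^d\delta$. So for some $w$ the set of such $x$ has $\mu$-measure at most $2^d\delta$, and we apply the theorem to $y\mapsto f(2y-w)$.
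\end{remark}

\begin{remark}
The size must grow with $r$, and $r=\infty$ is impossible, by Hilbert's counting argument (see \cite{vit04}). Let $f$ be entire with Taylor coefficients that are algebraically independent over $\mathbb Q$. Its derivatives are then algebraically independent at almost every point. Suppose $r$ is an integer and $f$ agrees with \eqref{eq:network} on a set of positive measure. By (F2), at some such point its derivatives of order at most $r$ are polynomials in the weights and in the derivatives of the $g_v$. This forces $\binom{r+d}d\le m\binom{r+k}k+km(d+m)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:optimal}, Smooth superposition off a small set: optimal exponent}

Both of our lower bounds use the same random function. Fix a smooth $\chi$, supported in $(-1,1)^d$, with $\chi(y)=e^{y_1}$ on $[-\frac23,\frac23]^d$. Let the $\omega_{j,z}$ be independent and uniform on $[-1,1]$, and put
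\[
f_\nu(x)=\sum_{j\ge1}2^{-\nu j}\sum_{z\in\Z^d}\omega_{j,z}\,\chi(2^jx-z).
\]
Then $f_\nu\in C^s(\R^d)$ for every $s<\nu$. Call a finite family of points $x^t$ \emph{$j$-separated} if their mutual distances in the maximum norm are at least $2^{1-j}$. Let $z^t$ be a lattice point nearest to $2^jx^t$, and condition on all variables other than the $\omega_{j,z^t}$. Then
\begin{equation}\label{eq:local}
f_\nu(x)=2^{-\nu j}\,\omega_{j,z^t}\exp(2^jx_1-z^t_1)+(\text{a fixed function})\qquad\text{for $x$ near }x^t .
\end{equation}
In particular, the values $f_\nu(x^t)$ are conditionally independent and uniform on intervals of length comparable to $2^{-\nu j}$.

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
After shrinking $E$, we may assume that $D\eta$ has constant rank $a\le k$ on $E$ and that one fixed $a\times a$ minor is nonzero on $E$. Put $e=d-a\ge1$. After permuting coordinates, $(x_1,\dots,x_e,\eta_1,\dots,\eta_a)$ is a $C^r$ chart near a density point of $E$. By Fubini's theorem, some level set of $(\eta_1,\dots,\eta_a)$ contains a $C^r$ graph $\Phi(y)=(y,\varphi(y))$ over a closed cube in $\R^e$ for which $Y=\Phi^{-1}(E)$ has positive measure. If $a=0$, then $\Phi$ is the identity. Remove a null set from $Y$ as in (F2).

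The map $\xi=\eta\circ\Phi$ takes values in an affine subspace of dimension $k-a$. By the rank assumption, $D\xi=0$ on $Y$. By (F2), all derivatives of $\xi$ of orders $1,\dots,r$ vanish on $Y$, so $|\xi(y)-\xi(y')|\le C|y-y'|^r$ on $Y$. As in the quantitative Sard theorem \cite{yc}, it follows that $\xi(Y)$ is covered by $Ct^{-\kappa}$ balls of radius $t$, where $\kappa=\min\{k-a,\,e/r\}$. Since $(k-a)d/k\le d-a$, we have
\begin{equation}\label{eq:kappa}
\kappa\max\{r,d/k\}\le e .
\end{equation}

Choose $\max\{n,r\}<\nu<\nu'<n_*$. Suppose that $f_\nu=H(\cdot,g\circ\eta)$ on $E$. After a cutoff we may assume that $\|g\|_{C^r}\le A$ for some integer $A$. All derivatives of $g\circ\xi$ of orders $1,\dots,r$ vanish on $Y$. So (F2) and the chain rule give
\begin{equation}\label{eq:derivative}
\partial_1^{r-1}(f_\nu\circ\Phi)(y)=H_1\big(y,g(\xi(y))\big)\quad(y\in Y),\qquad H_1(y,u):=\partial_{y_1}^{r-1}\big[H(\Phi(y),u)\big].
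\end{equation}
The function $H_1$ is of class $C^1$, and hence Lipschitz on bounded sets.

Let $j$ be large and $\epsilon=2^{-j(\nu'-r+1)}$. The set $Y$ contains $J\ge c\,2^{je}$ points that are $j$-separated, and their images under $\Phi$ are $j$-separated too. By \eqref{eq:local}, the left sides of \eqref{eq:derivative} at these points are conditionally independent and uniform on intervals of length at least $c\,2^{-j(\nu-r+1)}$. The probability that they all lie within $C\epsilon$ of prescribed values is therefore at most $(C2^{-j(\nu'-\nu)})^J\le2^{-J}$.

By (F3), the vector of right sides lies within $C\epsilon$ of one of $\exp(Cj\,\epsilon^{-\kappa/r})$ fixed vectors. By \eqref{eq:kappa} and $\nu'<n_*$ we have $(\nu'-r+1)\kappa/r<e$, so this number is $\exp(o(J))$. A union bound and $j\to\infty$ show that almost surely no such $g$ exists. This holds for every integer $A$, and $f_\nu\in C^n$.
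\end{proof}

\subsection{Proof of Theorem \ref{thm:general}, Smooth superposition off a small set: arbitrary architectures}

When $k\ge2$, a unit can read a linear form alongside the code $\eta$, and no separate decoder is needed. The linear form also locates $x$ in one direction, so most digits of $x_1$ need not be encoded.

\begin{proof}[Proof of Theorem \ref{thm:general}(i)]
We may assume that $n$ is not an integer, and we define $N$ and $T_y$ as before. Now let $a$ range over $\{1\}\times\{0,\dots,N-1\}^{d-1}$. A homogeneous polynomial of degree less than $N$ that vanishes at all these $a$ is zero. By duality, the powers $(a\cdot x)^i$ with $i<N$ span the polynomials of degree less than $N$.

Fix an integer $w$ with $2^w\ge dN+2$. Choose an integer $L>w$ and a number $\sigma$ such that
\[
\max\Big\{r,\ \frac{d-1+w/L}{k-1}\Big\}<\sigma<\frac nr .
\]
Let $\mathcal D$ consist of all digits of $x_2,\dots,x_d$, together with the last $w$ digits in each block of $L$ digits of $x_1$. Its density is $d-1+w/L$. Lemma \ref{lem:encoder}, with $k-1$ in place of $k$, provides $\eta:\R^d\to\R^{k-1}$ and functions $\zeta_B$.

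Put $\ell_j=2^{-Lj}$ for $j\ge0$. For a dyadic cube $Q$ of side $\ell_j$ that meets $K$, let $B(Q)$ be the cell of level $Lj$ containing $Q\cap K$. Let $\hat Q\supset Q$ be the cube of side $\ell_{j-1}$. By Taylor's theorem,
\[
T_{y_Q}f(x)-T_{y_{\hat Q}}f(x)=\sum_a\pi_{Q,a}\Big(\frac{a\cdot(x-y_Q)}{\ell_j}\Big),
\]
where the univariate polynomials $\pi_{Q,a}$ have degree less than $N$ and coefficients $O(\ell_j^n)$. For $j=0$ the second term on the left is omitted. Let $\vartheta$ be smooth, equal to $1$ on $[0,dN]$ and supported in $(-1,dN+1)$. Define on $\R\times\R^{k-1}$
\[
G_a(z,t)=\sum_{j\ge0}\ \sum_{Q\text{ of side }\ell_j}(\vartheta\pi_{Q,a})\Big(\frac{z-a\cdot y_Q}{\ell_j}\Big)\,\zeta_{B(Q)}(t).
\]
If $Q\ne Q'$ have the same side and $B(Q)=B(Q')$, then $y_Q-y_{Q'}$ is a nonzero integer multiple of $(2^w\ell_j,0,\dots,0)$. As $a_1=1$, the terms of each inner sum therefore have disjoint supports. By (F1) and $\sigma>1$, that sum has $C^r$ norm $O(\ell_j^{n-\sigma r})$. Hence $G_a\in C^r(\R^k)$.

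Let $x\in K$. At the point $(a\cdot x,\eta(x))$ only the cubes containing $x$ contribute, and for them both cutoffs equal $1$. The sum over $a$ and $j$ telescopes to
\[
\sum_aG_a\big(a\cdot x,\eta(x)\big)=f(x).\qedhere
\]
\end{proof}

The proof of (ii) has two cases. The first adapts the entropy argument of \cite{kt}. The second tests the network on a small grid along each of whose directions one unit is almost constant. Such grids are classical for ridge functions \cite{bp}. We will need the following covering bound \cite[Chapter 5]{yc}. If $\mathcal V\subset\R^J$ is semialgebraic of dimension at most $\Delta$, then for $0<\epsilon\le h$ its intersection with any cube of side $h$ is covered by $C_{\mathcal V}(h/\epsilon)^\Delta$ balls of radius $\epsilon$.

\begin{proof}[Proof of Theorem \ref{thm:general}(ii)]
Put $r'=\min(r,2)$, and choose $\max\{n,1\}<\nu<\nu'<r\max\{r',d/k\}$. It suffices to fix the number $m$ of units and to show that, almost surely, $f_\nu$ agrees with no network of that size on a set of positive measure. Write $\epsilon_j=2^{-\nu'j}$.

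\emph{Case 1: $\nu'<rd/k$.} Fix an integer $A$, and consider the networks whose weights and norms $\|g_v\|_{C^r}$ are at most $A$. After a cutoff, every network is of this kind for all large $A$. The units are Lipschitz, so by (F3) the outputs have an $\epsilon_j$-net on the cube of size
\[
\exp(Cj\,\epsilon_j^{-k/r})=\exp(o(2^{jd})).
\]
For $F$ in the net, let $Z_F$ be the measure of $\{x\in[0,1]^d:|f_\nu(x)-F(x)|\le\epsilon_j\}$. Condition on all levels other than $j$. By \eqref{eq:local} and Fubini's theorem, the mean of $Z_F$ is $O(2^{-(\nu'-\nu)j})$. Moreover, $Z_F$ depends on $O(2^{jd})$ of the variables $\omega_{j,z}$, and changing one of them changes $Z_F$ by $O(2^{-jd})$. The bounded differences inequality \cite{mcdiarmid} gives $\mathbb P(Z_F\ge1/A)\le\exp(-c\,2^{jd})$ for large $j$. A union bound and $j\to\infty$ show that almost surely none of these networks agrees with $f_\nu$ on a set of measure $1/A$. This holds for every $A$.

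\emph{Case 2: $\nu'<rr'$.} Let $T$ be a large integer and $I=\{1,\dots,T\}^m$. A \emph{grid} is a family of points
\[
x^t=x^0+\sum_{v=1}^mt_v\xi_v\qquad(t\in I),
\]
where $x^0,\xi_1,\dots,\xi_m\in\R^d$. A \emph{$v$-line} is a subset of $I$ obtained by fixing all coordinates except $t_v$.

Define $\mathcal V\subset\R^I$ as follows. Choose a grid and affine maps as in \eqref{eq:network}. For each $v$ and each $v$-line $\lambda$, choose a polynomial $p_{v,\lambda}$ on $\R^k$ of degree less than $r$. For each $t\in I$, evaluate the network at $x^t$ with every $g_v$ replaced by $p_{v,\lambda}$, where $\lambda$ is the $v$-line through $t$. Let $\mathcal V$ be the set of all output vectors obtained in this way. It is a polynomial image of $\R^\Delta$ with $\Delta\le C_0T^{m-1}$, where $C_0$ does not depend on $T$. So it is semialgebraic of dimension at most $\Delta$.

For a fixed $j$-separated grid, \eqref{eq:local} and the covering bound give
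\[
\mathbb P\Big(\operatorname{dist}\big((f_\nu(x^t))_{t\in I},\mathcal V\big)\le\epsilon_j\Big)\le C\,2^{-j(\nu'-\nu)(T^m-\Delta)} .
\]
Call a grid \emph{$j$-rational} if $x^0$ and all $\xi_v$ lie in $2^{-\lceil2r\rceil j}\Z^d\cap[-1,1]^d$. There are at most $2^{C_1j}$ such grids, where $C_1$ does not depend on $T$. Fix $T$ with $(\nu'-\nu)(T^m-\Delta)>C_1$. By the Borel--Cantelli lemma, almost surely for all large $j$,
\begin{equation}\label{eq:far}
\operatorname{dist}\big((f_\nu(x^t))_{t\in I},\mathcal V\big)>\epsilon_j\quad\text{for every $j$-rational, $j$-separated grid.}
\end{equation}

Now suppose that a network agrees with $f_\nu$ on a set $E$ with a density point $x^*\in(0,1)^d$. Regard each $q_v$ as a function of $x$, which is of class $C^{r'}$. Since $k<d$, we can pick $0\ne e_v\in\ker Dq_v(x^*)$. We let the lengths of the $e_v$ increase so quickly that the points $\sum_vt_ve_v$, $t\in I$, are at mutual distance at least $3$ in the maximum norm. As $x^*$ is a density point, for every large $j$ there is $x^0$ with $|x^0-x^*|\le2^{-j}$ such that all the points
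\[
x^t=x^0+2^{-j}\sum_vt_ve_v
\]
lie in $E$.

Along a $v$-line $\lambda$ the linear part of $q_v$ at $x^*$ is constant, so $q_v(x^t)$ varies by $O(2^{-jr'})$. Let $p_{v,\lambda}$ be the Taylor polynomial of $g_v$ of degree $\lceil r\rceil-1$ at one of these values. At all of them it differs from $g_v$ by $O(2^{-jrr'})$. These polynomials are Lipschitz on bounded sets, uniformly in $j$. By induction on $v$, substituting them changes each $u_v$ by $O(2^{-jrr'})$. Hence $(f_\nu(x^t))_t$ lies within $O(2^{-jrr'})$ of $\mathcal V$.

Finally, round the grid to a $j$-rational one. It remains $j$-separated, and since $f_\nu$ is Lipschitz, the values change by $O(2^{-2rj})$. As $\nu'<rr'\le2r$, this contradicts \eqref{eq:far} for large $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:subspaces}, Smooth superposition off a small set: low-dimensional subspaces}

\begin{proof}[Proof of Theorem \ref{thm:subspaces}]
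Put $\delta_0=\delta/(2d_{\rm eff})$, and let $F_e'$ be the part of $F_e$ on which $x_l\ge\delta_0$ for all $l\in e$. This omits at most a fraction $\delta/2$ of $F_e$. Let $\vartheta$ be smooth with $\vartheta(0)=0$ and $\vartheta=1$ on $[\delta_0,1]$. Let $A$ be a $d_{\rm eff}\times d$ Vandermonde matrix with distinct nodes, and put
\[
y(x)=Ax+\Lambda\Big(\sum_{l=1}^d2^l\vartheta(x_l),\,0,\dots,0\Big).
\]
The map $y$ is affine and injective on each $F_e'$. For large $\Lambda$ the compact sets $y(F'_e)$ are disjoint. Using cutoffs, we obtain $\tilde f\in C^n(\R^{d_{\rm eff}})$ with $\tilde f\circ y=f$ on every $F'_e$.

Apply Theorem \ref{thm:main} with $k=1$ to $\tilde f$, on a cube containing all the sets $y(F_e')$. Take the exceptional set so small that it covers at most a fraction $\delta/2$ of each of them. The size of the resulting network depends only on $d_{\rm eff}$, $n$ and $r$, and computing $y$ takes $d$ further units.
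\end{proof}

\section{Conclusions}

Off a set of arbitrarily small measure, Kolmogorov's theorem holds for smooth targets with activations of any finite smoothness. Up to such a set, a sufficiently large nested model therefore contains a whole smoothness class in the full dimension. For integer $r$, the critical smoothness is $r\max\{r,d/k\}+r-1$ for networks with a fixed encoder and decoder. For arbitrary networks it is given by \eqref{eq:critical} in the ranges stated there.

Two questions are not settled here. First, outside the ranges in \eqref{eq:critical}, our upper and lower bounds for $n_c$ differ. For $k\ge2$ and $r\ge d$ they read $r\max\{2,d/k\}\le n_c\le r^2$, and we expect the upper bound to be the truth. Second, we have not treated the critical values of $n$ themselves. Our constructions also need $\delta>0$, since the norms of the $\psi_{hl}$ grow as $\delta\to0$, so they give no smooth representation on an open set.

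\begin{thebibliography}{99}

\bibitem{alberti} G. Alberti. A Lusin type theorem for gradients. \emph{J. Funct. Anal.}, 100:110--118, 1991.

\bibitem{arnold} V. I. Arnold. On functions of three variables. \emph{Dokl. Akad. Nauk SSSR}, 114:679--681, 1957.

\bibitem{bp} D. Braess and A. Pinkus. Interpolation by ridge functions. \emph{J. Approx. Theory}, 73:218--236, 1993.

\bibitem{filom} K. Filom, K. P. Kording, and R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.

\bibitem{fridman} B. L. Fridman. An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions. \emph{Dokl. Akad. Nauk SSSR}, 177, 1967.

\bibitem{girosi} F. Girosi and T. Poggio. Representation properties of networks: Kolmogorov's theorem is irrelevant. \emph{Neural Comput.}, 1:465--469, 1989.

\bibitem{ght} V. P. H. Goverse, J. Hamdan, and J. Tanner. Optimal approximation complexity of high-dimensional functions with neural networks. arXiv preprint, January 2023.

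\bibitem{kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.

\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

\bibitem{kan} Z. Liu et al. KAN: Kolmogorov--Arnold networks. arXiv:2404.19756, 2024.

\bibitem{mcdiarmid} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{ostrowski} A. Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Math. Z.}, 8:241--298, 1920.

\bibitem{poggio} T. Poggio, H. Mhaskar, L. Rosasco, B. Miranda, and Q. Liao. Why and when can deep-but not shallow-networks avoid the curse of dimensionality: a review. \emph{Int. J. Autom. Comput.}, 14:503--519, 2017.

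\bibitem{sh} J. Schmidt-Hieber. The Kolmogorov--Arnold representation theorem revisited. \emph{Neural Networks}, 137:119--126, 2021.

\bibitem{song} L. Song, Z. Cheng, J. D. Toscano, and L.-L. Wang. Explicit construction of approximate Kolmogorov superpositions with $C^2$ smoothness. arXiv:2508.04392, 2025.

\bibitem{vit54} A. G. Vitushkin. On Hilbert's thirteenth problem. \emph{Dokl. Akad. Nauk SSSR}, 95:701--704, 1954.

\bibitem{vit04} A. G. Vitushkin. On Hilbert's thirteenth problem and related questions. \emph{Russian Math. Surveys}, 59(1):11--25, 2004.

\bibitem{vh} A. G. Vitushkin and G. M. Henkin. Linear superpositions of functions. \emph{Russian Math. Surveys}, 22(1):77--125, 1967.

\bibitem{whitney} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1:514--517, 1935.

\bibitem{yc} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer, 2004.

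\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:encoder}]
Extend $b_p$ periodically to $\R$. Let $\tilde b_p$ be its convolution with a standard mollifier of radius $2^{-p}\delta/(8dp^2)$. The jumps of $b_p$ lie in $2^{-p}\Z$, so $\tilde b_p=b_p$ on $K_1$. By (F1), $\|\tilde b_p\|_{C^r}\le C(p^22^p/\delta)^r$.

List $\mathcal D$ as $(l_t,p_t)$, $t\ge1$, with $p_t$ nondecreasing. By periodicity, $p_t=t/D+O(1)$. For $h=1,\dots,k$ put
\[
\eta_h(x)=\sum_{t\equiv h\ (\mathrm{mod}\ k)}2^{-\sigma t/D}\,\tilde b_{p_t}(x_{l_t}).
\]
Since $\sigma>r$, the series converges absolutely in $C^r$. Grouping the terms according to $l_t$ gives the functions $\psi_{hl}$.

Let $x,x'\in K$ lie in different cells of level $p$. Let $t$ be the first index at which their listed digits differ, so that $p_t\le p$, and take $h\equiv t$ modulo $k$. Consecutive weights in $\eta_h$ have ratio $\Lambda=2^{\sigma k/D}>2$. Therefore
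\[
|\eta_h(x)-\eta_h(x')|\ge2^{-\sigma t/D}\Big(1-\frac1{\Lambda-1}\Big)\ge c\,2^{-\sigma p},
\]
with $c>0$ independent of $p$. So the images $\eta(B)$ of the cells of level $p$ are at mutual distance at least $\varrho=c\,2^{-\sigma p}$.

Let $\zeta_B$ be the indicator function of the $\varrho/5$-neighbourhood of $\eta(B)$, convolved with a standard mollifier of radius $\varrho/5$. Then $\zeta_B=1$ on $\eta(B)$, the supports are disjoint, and $\|D^j\zeta_B\|_\infty\le C_j\varrho^{-j}$.
\end{proof}

\end{document}
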